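# Continuous Approximation of Optimizers with Arbitrary Memory: Sharp Discretization Error at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified differential equations describe the finite-step behavior of gradient-based optimizers. A recent theorem constructs, for momentum methods with time-varying coefficients, a segmented ODE with claimed discretization error $O(\eta^\rho)$ for every order $\rho$. We determine its error up to constants for every schedule $\mu_k\in[0,1]$. The worst case is $\eta^{\rho+1}\sum_k\ell_k^{2\rho+1}$, where $\ell_k=1+\mu_k\ell_{k-1}$, which gives a necessary and sufficient condition for the claimed rate. The upper bound follows from a theorem for nonlinear optimizers with arbitrary memory: the order-$\rho$ error is controlled by the $\rho$-th moment of the age of the gradients in use. The theorem needs no decay of memory and no small learning rate, and it covers Adam with arbitrary schedules. For long memory, no bounded local choice of counter terms does better. For analytic problems on a short horizon, increasing the order gives an exponentially small error whatever the memory.

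## 1 Introduction

Most optimizers used in deep learning remember past gradients, and the length of this memory often changes during training. Nesterov's momentum coefficient tends to one (Su et al., 2016), as does the second-moment decay rate of Adafactor (Shazeer & Stern, 2018).

Backward error analysis studies such methods through an ODE whose counter terms cancel the discretization error order by order. Theorem 1 of Anonymous (2027) carries this out for

$$\theta_{k+1}-\theta_k=\mu_k(\theta_k-\theta_{k-1})-\eta f_k(\theta_k),\qquad \theta_{-1}=\theta_0, \tag{1}$$

where $f_k$ is a function of the gradient. It asserts an error $O(\eta^\rho)$ over $O(1/\eta)$ steps.

That theorem places no condition on $\mu_k$, and its proof does not track the growth of constants with $k$. This is harmless when $\sup_k|\mu_k|<1$, but we show that the conclusion can fail otherwise. Moreover, Adam is not of the form (1), and it is treated there by an approximate splitting.

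We replace that theorem by a two-sided estimate that holds for every schedule and extends to nonlinear updates.

**Contributions.**

- We prove a non-asymptotic, dimension-free error bound of every order for optimizers with arbitrary memory and step sizes (Theorem 1).
- We prove matching lower bounds, both for this ODE and, when memory is long, for all bounded local counter terms (Theorem 2).
- We obtain exponentially small errors for analytic problems on short horizons, with no assumption on the memory (Theorem 3).
- We characterize the schedules of momentum and of Adam for which the rate $O(\eta^\rho)$ holds (Corollaries 1 and 2).

**Organization.** Section 2 gives the construction and the theorems. Section 3 applies them, and Section 4 discusses their limits. Proofs are in the appendices.

### 1.1 Related Works

**Continuous approximations with fixed coefficients.** Barrett & Dherin (2021) and Miyagawa (2022) treat gradient descent. For heavy-ball momentum, Kovachki & Stuart (2021) use an invariant manifold, and Ghosh et al. (2023) introduce the segmented ODEs used here. Lyu et al. (2025) and Cattaneo & Shigida (2025b) reach every order for fixed momentum. Cattaneo et al. (2024) reach second order for Adam. Exponentially small errors are classical for near-identity maps (Neishtadt, 1984) and for multistep methods with fixed coefficients (Hairer, 1999).

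**General and time-varying memory.** The closest general result is that of Cattaneo & Shigida (2025a). They expand past iterates around the current one, as we do, and prove a second-order bound when the memory satisfies a summability condition uniformly in $k$. Their condition on mixed second derivatives is slightly weaker than ours at $\rho=2$, but it excludes growing memory. Related expansions exist for equations with a small delay (Chicone, 2003). High-resolution ODEs (Shi et al., 2022; Wang & Luo, 2026) handle accelerated schedules by keeping the velocity as a state variable, whereas our equations involve $\theta$ alone. We know of no earlier error bound that is sharp across schedules.

**Notations and Conventions.** Norms are Euclidean or the induced operator norms. The loss is $L$ and $g=\nabla L$. Operations in Adam are coordinatewise. Positive constants $c,C$ may change between lines, and $X\asymp Y$ means $cY\le X\le CY$. Bounds on derivatives "up to order $\rho$" include order zero.

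## 2 A Sharp Framework for Continuous Approximations with Arbitrary Memory

Consider the optimizer

$$\theta_{k+1}=\theta_k-h_kU_k(\theta_0,\dots,\theta_k),\qquad 0\le k<N, \tag{2}$$

in $\mathbb R^d$, with steps $h_k>0$ and times $t_k=\sum_{j<k}h_j$.

A *memory profile* is an array $p_{kj}\ge0$, $0\le j\le k$, with $\sum_jp_{kj}=1$. The *age* of iterate $j$ at the end of step $k$ is $A_{kj}=t_{k+1}-t_j$. For an integer $\rho\ge1$, put

$$E_\rho=\sum_{k<N}h_k\sum_{j\le k}p_{kj}A_{kj}^\rho,\qquad H_\rho=\sum_{k<N}h_k^{\rho+1}. \tag{3}$$

Then $H_\rho\le E_\rho$, with equality when there is no memory. For a history $u=(u_0,\dots,u_k)$, write $\|u\|_{j,k}=\max_{j\le l\le k}\|u_l\|$.

**Assumption 1.** Each $U_k$ is $C^\rho$, and at every point and for $0\le r\le\rho$,

$$\|D^rU_k[u^1,\dots,u^r]\|\le K\sum_{j\le k}p_{kj}\prod_{i=1}^r\|u^i\|_{j,k}. \tag{4}$$

Thus $p_{kj}$ weighs the part of the update that reaches back to iterate $j$. No decay of $p_{kj}$ is required. Lemma 4 verifies (4) for smooth functions of weighted gradient averages, including mini-batch averages.

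**Intuition.** Expanding a past iterate around the current one to order $\rho$ should cost the $\rho$-th power of its age, which suggests the error $E_\rho$. However, the expansion runs through earlier steps, whose counter terms depend on their own memories, and these may be much longer. We control the nested contributions with a maximal function. Every inner counter term has order $\sigma<\rho$, so the maximal inequality is needed only in $L^{\rho/\sigma}$, where it holds.

**Construction.** For a map $G$, a base point $x$ and vectors $y_1,y_2,\dots$, define $\langle G\rangle_0=G(x)$ and

$$\langle G\rangle_n=\sum_{r=1}^n\frac1{r!}\sum_{\substack{n_1+\dots+n_r=n\\ n_i\ge1}}D^rG(x)[y_{n_1},\dots,y_{n_r}]. \tag{5}$$

This is the coefficient of $z^n$ in $G(x+\sum_iz^iy_i)$.

Let $l(s)$ be the index with $s\in[t_{l(s)},t_{l(s)+1})$. For each $k$ and $x$, and for $t\in[0,t_{k+1}]$, set

$$y_n(t)=-\int_{t_k}^t\sum_{\sigma=0}^{n-1}\langle\gamma_{l(s)}^{(\sigma)}\rangle_{n-1-\sigma}\,ds, \tag{6}$$

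$$\gamma_k^{(\sigma)}(x)=\langle U_k\rangle_\sigma-\frac1{h_k}\int_{t_k}^{t_{k+1}}\sum_{\tau=0}^{\sigma-1}\langle\gamma_k^{(\tau)}\rangle_{\sigma-\tau}\,ds. \tag{7}$$

Brackets under an integral use the base point $x$ and the vectors $y_i(s)$. The bracket $\langle U_k\rangle_\sigma$ uses the base point $(x,\dots,x)$ and the vectors $(y_i(t_0),\dots,y_i(t_k))$. The recursion is explicit in the order $\gamma^{(0)},y_1,\gamma^{(1)},y_2,\dots$.

The *order-$\rho$ approximation* is the continuous solution of

$$\dot\theta=-\sum_{\sigma=0}^{\rho-1}\gamma_k^{(\sigma)}(\theta),\qquad t\in[t_k,t_{k+1}),\qquad\theta(0)=\theta_0. \tag{8}$$

**Theorem 1 (Error at every order).** *Let Assumption 1 hold and let $t_N\le T$. Then*

$$\max_{k\le N}\|\theta(t_k)-\theta_k\|\le C(\rho,K,T)\,E_\rho .$$

*The constant does not depend on the dimension, $N$, the steps or the profile. If (4) holds only for histories in a convex open set, the bound holds as long as both trajectories remain in that set.*

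For the lower bounds take $d=1$. Let $\mathcal L_\rho$ be the class of smooth losses with $|g^{(r)}|\le1$ for $0\le r\le\rho$. The *worst-case error* of an approximation is the supremum of $|\theta(t_k)-\theta_k|$ over $L\in\mathcal L_\rho$, $\theta_0\in\mathbb R$ and $k\le N$. We consider two families:

$$\textbf{Linear memory:}\quad U_k=\sum_jp_{kj}\,g(\theta_j), \tag{9}$$

$$\textbf{Adam:}\quad U_k=\frac{\sum_jp^m_{kj}\,g(\theta_j)}{\sqrt{\varepsilon+\sum_jp^v_{kj}\,g(\theta_j)^2}},\qquad p=\frac{p^m+p^v}2. \tag{10}$$

Here $\varepsilon>0$, and $p^m,p^v$ are arbitrary profiles. Bias-corrected Adam with any decay schedules has the form (10).

A *local rule of order $\rho$ and norm $\Lambda$* is a segmented ODE

$$\dot\theta=-Q_k\big(g(\theta),g'(\theta),\dots,g^{(\rho-1)}(\theta)\big),\qquad \|Q_k\|_{C^\rho([-1,1]^\rho)}\le\Lambda .$$

The functions $Q_k$ may depend in any way on the steps and the profiles, but not on $L$ or $\theta_0$.

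**Theorem 2 (Optimality).** *Let $t_N\le T$.*

*(a) For (9), with any steps and any profile, the worst-case error of (8) is at least $c(\rho,T)E_\rho$.*

*(b) For (9) and (10), every local rule of order $\rho$ and norm $\Lambda$ has worst-case error at least $cE_\rho-CH_\rho$. The constants depend only on $\rho,T,\Lambda,\varepsilon$. Equation (8) is such a rule, with $\Lambda=\Lambda(\rho,T,\varepsilon)$.*

When memory spans the whole run, $E_\rho$ need not tend to zero for any fixed $\rho$. On a short horizon, accuracy is restored by letting the order grow.

**Theorem 3 (Exponential accuracy).** *Suppose each $U_k$ extends holomorphically, with $\|U_k\|\le K$, to histories in the complex unit ball around $\theta_0$. Let $h=\max_kh_k$. If $64K(t_N+\rho h)\le1$, then*

$$\max_{k\le N}\|\theta(t_k)-\theta_k\|\le\big[64K(t_N+\rho h)\big]^{\rho+1}.$$

*In particular, if $Kt_N\le1/256$, the order $\rho=\lfloor1/(256Kh)\rfloor$ gives error at most $2^{-1/(256Kh)}$.*

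## 3 Continuous Approximation of Momentum and Adam under Schedules

### 3.1 Discretization Errors

For (1), define the *memory lengths* and steps

$$\ell_{-1}=0,\qquad \ell_k=1+|\mu_k|\,\ell_{k-1},\qquad h_k=\eta\ell_k .$$

With these steps, (8) is the ODE of Anonymous (2027) after a linear change of time on each segment (Appendix A.3). The two have the same discretization error.

**Corollary 1 (Momentum).** *Let the $f_k$ have derivatives up to order $\rho$ bounded by $K$, and let $\eta\sum_{k<N}\ell_k\le T$. Then*

$$\max_{k\le N}\|\theta(t_k)-\theta_k\|\le C(\rho,K,T)\,\eta^{\rho+1}\sum_{k<N}\ell_k^{2\rho+1}. \tag{11}$$

*If $\mu_k\in[0,1]$, the following also hold.*

1. *For $f_k=g$, the worst-case error is at least $c(\rho,T)\,\eta^{\rho+1}\sum_{k<N}\ell_k^{2\rho+1}$.*
2. *For $f_k=g$ and a fixed infinite schedule, the worst-case error over $k\le T/\eta$ is $O(\eta^\rho)$ if and only if $\sum_{k<n}\ell_k^{2\rho+1}=O(n)$.*
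3. *Suppose the $f_k$ are holomorphic and bounded by $K$ on the complex unit ball around $\theta_0$, and $Kt_N\le1/256$. Then a suitable order gives error at most $2^{-1/(23\sqrt{K\eta})}$.*

The criterion in item 2 depends on the order. Fix an integer $r\ge1$. Take $\mu_k=1$ when $2^i\le k<2^i+2^{i/(2r+2)}$ for some $i$, and $\mu_k=0$ otherwise. Then $\sum_{k<n}\ell_k^{2\rho+1}\asymp n+n^{(\rho+1)/(r+1)}$, so the rate $O(\eta^\rho)$ holds exactly for $\rho\le r$.

**Corollary 2 (Adam).** *Consider (10) in any dimension, with $t_N\le T$ and with full-batch or mini-batch gradients whose derivatives up to order $\rho$ are uniformly bounded. The error of (8) is at most $CE_\rho$, uniformly over all schedules. For $h_k=\eta\le T$ and $N=\lfloor T/\eta\rfloor$,*

$$\text{worst-case error}+\eta^\rho\ \asymp\ \eta^{\rho+1}\sum_{k<N}\sum_{j\le k}(p^m_{kj}+p^v_{kj})(k+1-j)^\rho .$$

*Hence fixed schedules give the rate $O(\eta^\rho)$ if and only if the double sum is $O(N)$.*

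**Table 1.** Worst-case error of (8) for small $\eta$, with matching upper and lower bounds. Here $N$ is the largest index with $t_N\le1$. Constants in the first row do not depend on $\beta$.

| Optimizer | Schedule | Error |
|---|---|---|
| Momentum | $\mu_k=\beta\in[0,1)$, $\eta\le(1-\beta)^2/2$ | $\big(\eta/(1-\beta)^2\big)^\rho$ |
| Momentum | $\mu_k=1-(k+1)^{-a}$, $0<a<1$ | $\eta^{\rho(1-a)/(1+a)}$ |
| Momentum | $\mu_k=k/(k+3)$ | $1$ |
| Adam, $h_k=\eta$ | fixed first-moment decay; second-moment decay $1-(k+1)^{-a}$, $0<a<1$ | $\eta^{\rho(1-a)}$ |
| Linear memory, $h_k=\eta$ | $p_{kj}\propto(k+1-j)^{-1-a}$, $a>0$ | $\eta^{\min(\rho,a)}$, times $\log(1/\eta)$ if $\rho=a$ |

In the second and fourth rows, any prescribed power of $\eta$ is reached by taking more counter terms. With Adafactor's exponent $a=0.8$, each power costs five orders. In the last row accuracy saturates: for every $\rho>a$, Theorem 2(b) shows that no local rule of bounded norm improves on $\eta^a$.

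### 3.2 Implicit Bias of Adam

For full-batch Adam, define the mean ages

$$\tau^m_k=\frac{h_k}2+\sum_jp^m_{kj}(t_k-t_j),\qquad \tau^v_k=\frac{h_k}2+\sum_jp^v_{kj}(t_k-t_j).$$

Here $\gamma_k^{(0)}=g/\sqrt{g^2+\varepsilon}$ and $y_1(t)=(t_k-t)\gamma_k^{(0)}$, so (7) gives

$$\gamma_k^{(1)}=\frac1{\sqrt{g^2+\varepsilon}}\Big(\tau^m_k-\tau^v_k\frac{g^2}{g^2+\varepsilon}\Big)\nabla\sum_i\sqrt{(g^i)^2+\varepsilon}.$$

For fixed decay rates this is the correction of Cattaneo et al. (2024). When $\tau^v_k>\tau^m_k$ and $g^2\gg\varepsilon$, it favors a large gradient $\ell_1$-norm. Under the fourth schedule of Table 1, $\tau^v_k\asymp\eta(k+1)^a$. The effect therefore grows during training and reaches size $\eta^{1-a}$, while the trajectory error of the second-order equation is $O(\eta^{2(1-a)})$.

## 4 Discussion

The accuracy of a segmented modified equation is governed by the moments of the age of the gradients. The familiar rate $O(\eta^\rho)$ is the case in which the $\rho$-th moment, counted in steps, is bounded on average.

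Our bounds concern finite horizons, and for Adam the constants depend on $\varepsilon$. Theorem 2(b) is informative when $E_\rho$ is large compared with $H_\rho$.

Some restriction on the horizon in Theorem 3 is necessary. Take $\mu_k=1$, $f_k(\theta)=\theta$ and $\eta=2-2\cos\omega$. Then

$$\theta_k=\theta_0\,\frac{\cos((k+\frac12)\omega)}{\cos(\omega/2)}.$$

For $N=\lfloor\pi/\omega\rfloor$ and $\omega\to0$, we have $t_N\to\pi^2/2$ and $\theta_N\to-\theta_0$. A scalar ODE with unique solutions preserves order, so its error is at least $1-o(1)$ from one of the points $\theta_0=\pm1$. We have not determined the largest admissible horizon.

# Appendix

## A Proof of Theorem 1 and the Corollaries

### A.1 Preliminaries

**Formal meaning of the construction.** For smooth $U_k$, let $F_k^z=\sum_{\sigma\ge0}z^{\sigma+1}\gamma_k^{(\sigma)}$. Equation (6) says that $y(t)=x+\sum_nz^ny_n(t)$ is the formal solution of $\dot y=-F^z_{l(t)}(y)$ with $y(t_k)=x$. Equation (7) says that $y_{\sigma+1}(t_{k+1})=-h_k\langle U_k\rangle_\sigma$, that is,

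$$y(t_{k+1})=y(t_k)-zh_kU_k\big(y(t_0),\dots,y(t_k)\big). \tag{12}$$

The $\gamma_k^{(\sigma)}$ are therefore the unique fields for which (12) holds for all $k$ and $x$. An identity valid for all $x$ remains valid when a formal series is substituted for $x$. Hence every formal solution satisfies (12) at every index.

By induction, $\gamma_k^{(\sigma)}$ is homogeneous of degree $\sigma$ in the steps.

**A maximal function.** For nonnegative sequences define

$$\|w\|_q^q=\sum_{k<N}h_kw_k^q,\qquad(\mathcal Mw)_k=\max_{j\le k}\frac1{A_{kj}}\sum_{l=j}^kh_lw_l .$$

**Lemma 1 (Hardy & Littlewood, 1930).** *For $q>1$, $\|\mathcal Mw\|_q\le C_q\|w\|_q$, with $C_q$ independent of the steps.*

*Proof.* Take the largest $k$ with $(\mathcal Mw)_k>\lambda$ and a block $[j,k]$ on which the weighted average exceeds $\lambda$. Repeat among the indices below $j$. The blocks are disjoint and cover $\{\mathcal Mw>\lambda\}$, so this set has $h$-measure at most $\|w\|_1/\lambda$. Also $\max\mathcal Mw\le\max w$. Marcinkiewicz interpolation gives the claim. ∎

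**Lemma 2 (Graded Taylor formula).** *Let $G$ be $C^m$ with $m\ge1$, and put $R_n=w-x-\sum_{1\le i<n}y_i$. Then $G(w)-\sum_{n<m}\langle G\rangle_n$ is a sum of at most $C_m$ terms of the form $D^rG[v_1,\dots,v_r]$, with coefficients in $[0,1]$. In each term:*

- *$r\le m$, and the derivative is evaluated at $x$ or averaged over the segment $[x,w]$;*
- *$v_i\in\{y_{n_i},R_{n_i}\}$ with $n_1+\dots+n_r=m$.*

*Proof.* Expand $G(x+R_1)$ by Taylor's formula with integral remainder of order $m$. Call $\sum_in_i$ the weight of a term. Whenever a term of weight below $m$ has an argument $R_n$, substitute $R_n=y_n+R_{n+1}$. One resulting term has the same weight and one fewer remainder argument. The other has weight larger by one. The process terminates, and the terms of weight below $m$ that remain are exactly those of $\sum_{n<m}\langle G\rangle_n$. All other terms have weight $m$. ∎

### A.2 Proof of Theorem 1

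We first bound the counter terms, then the defect of the ODE solution in (2), and finally the accumulated error. Constants depend only on $\rho,K,T$.

Define

$$b_k^{(0)}=\Big(\sum_jp_{kj}A_{kj}^\rho\Big)^{1/\rho},\qquad b^{(\sigma)}=\Big(\mathcal M\big[(b^{(\sigma-1)})^\sigma\big]\Big)^{1/\sigma}\quad(1\le\sigma<\rho),$$

and put $b=b^{(\rho-1)}$. Then $h_k\le b_k^{(0)}\le b_k^{(1)}\le\dots\le b_k\le T$. Lemma 1 with $q=\rho/\sigma>1$ gives $\|b^{(\sigma)}\|_\rho\le C\|b^{(\sigma-1)}\|_\rho$. Therefore

$$\sum_kh_kb_k^\rho\le C\|b^{(0)}\|_\rho^\rho=CE_\rho. \tag{13}$$

With the convention $(b^{(-1)})^0=1$, the definition also gives

$$\sum_{l=j}^kh_l\big(b_l^{(\sigma-1)}\big)^\sigma\le A_{kj}\big(b_k^{(\sigma)}\big)^\sigma,\qquad0\le\sigma<\rho. \tag{14}$$

**Lemma 3 (Size of the counter terms).** *For $0\le\sigma<\rho$, the functions $\gamma_k^{(\sigma)}$ and $y_{\sigma+1}(t)$ are $C^{\rho-\sigma}$ in $x$. For $0\le r\le\rho-\sigma$, $j\le k$ and $t\in[t_j,t_{k+1}]$,*

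$$\|D^r\gamma_k^{(\sigma)}\|\le C\big(b_k^{(\sigma-1)}\big)^\sigma,\qquad\|D^ry_{\sigma+1}(t)\|\le C\big(A_{kj}+b_k^{(\sigma)}\big)^{\sigma+1}.$$

*Proof.* We use induction on $\sigma$, for all $k$ at once. For $\sigma=0$, we have $\gamma_k^{(0)}(x)=U_k(x,\dots,x)$, and both bounds follow from (4) and $|t-t_k|\le A_{kj}$.

Let $\sigma\ge1$ and write $\bar b=b_k^{(\sigma-1)}$. Differentiate (7) $r$ times in $x$.

Each term coming from $\langle U_k\rangle_\sigma$ contains a derivative of $U_k$ of order at most $\sigma+r\le\rho$. Its arguments are constant histories and derivatives of $y_{n_i}$ of order at most $r$, where $\sum_in_i=\sigma$. By (4), the induction hypothesis and Minkowski's inequality, it is bounded by

$$C\sum_jp_{kj}(A_{kj}+\bar b)^\sigma\le C\big(b_k^{(0)}+\bar b\big)^\sigma\le C\bar b^\sigma .$$

Each term coming from $\langle\gamma_k^{(\tau)}\rangle_{\sigma-\tau}$ contains a derivative of $\gamma_k^{(\tau)}$ of order at most $\sigma-\tau+r\le\rho-\tau$. The induction hypothesis with $j=k$ bounds it by $C\bar b^\tau(h_k+\bar b)^{\sigma-\tau}\le C\bar b^\sigma$. This proves the first bound.

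Now differentiate (6) with $n=\sigma+1$. The same count of derivatives gives

$$\|D^ry_{\sigma+1}(t)\|\le C\sum_{\tau=0}^\sigma(A_{kj}+\bar b)^{\sigma-\tau}\sum_{l=j}^kh_l\big(b_l^{(\tau-1)}\big)^\tau .$$

The second bound follows from (14). ∎

In particular, the fields in (8) are bounded and Lipschitz, so $\theta(t)$ exists on $[0,t_N]$.

**Expansion of the solution.** Fix $k$ and take $x=\theta(t_k)$. Put

$$R_n(t)=\theta(t)-x-\sum_{1\le i<n}y_i(t),\qquad S_j=A_{kj}+b_k .$$

We claim that

$$\|R_n(t)\|\le CA_{kj}S_j^{\,n-1}\qquad\text{for }1\le n\le\rho+1,\ t\in[t_j,t_{k+1}]. \tag{15}$$

By (6) and (8),

$$R_n(t)=-\int_{t_k}^t\sum_{\sigma=0}^{\rho-1}\Big[\gamma_{l(s)}^{(\sigma)}(\theta(s))-\sum_{0\le i<n-1-\sigma}\langle\gamma_{l(s)}^{(\sigma)}\rangle_i\Big]ds .$$

If $\sigma\ge n-1$, the inner sum is empty. Lemma 3, (14) and $b_k\le T$ bound the contribution by $CA_{kj}b_k^\sigma\le CA_{kj}S_j^{\,n-1}$. This settles $n=1$.

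If $\sigma<n-1$, apply Lemma 2 with $m=n-1-\sigma\le\rho-\sigma$. It involves only $y_i$ and $R_i$ with $i<n$, and these are at most $CS_j^{\,i}$ by Lemma 3 and induction on $n$. The expression in square brackets is thus at most $C(b_{l(s)}^{(\sigma-1)})^\sigma S_j^{\,n-1-\sigma}$. Integrating and using (14) proves (15).

**The defect.** Since $y_{\sigma+1}(t_{k+1})=-h_k\langle U_k\rangle_\sigma$, we have

$$\theta(t_{k+1})-\theta(t_k)+h_kU_k\big(\theta(t_0),\dots,\theta(t_k)\big)=R_{\rho+1}(t_{k+1})+h_k\Big[U_k\big(\theta(t_0),\dots,\theta(t_k)\big)-\sum_{\sigma<\rho}\langle U_k\rangle_\sigma\Big].$$

By (15) with $j=k$, the first term is at most $Ch_kb_k^\rho$. By Lemmas 2 and 3, (4) and (15), the second is at most $Ch_k\sum_jp_{kj}S_j^\rho\le Ch_kb_k^\rho$.

**Propagation.** Let $e_k=\max_{j\le k}\|\theta(t_j)-\theta_j\|$. By (4) with $r=1$,

$$e_{k+1}\le(1+Kh_k)e_k+Ch_kb_k^\rho,\qquad e_0=0 .$$

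Together with (13), this gives $e_N\le Ce^{KT}E_\rho$.

All derivatives were evaluated in the convex hull of the two trajectories, which proves the local statement as well. ∎

### A.3 Proof of Corollaries 1 and 2

The lower bounds below use Theorem 2, and item 3 uses Theorem 3. Their proofs do not use the corollaries.

**Lemma 4 (Optimizers built from averages).** *Let*

$$U_k=\Phi_k\Big(\sum_jp^{(1)}_{kj}\varphi^{(1)}_j(\theta_j),\dots,\sum_jp^{(n)}_{kj}\varphi^{(n)}_j(\theta_j)\Big).$$

*Suppose the derivatives up to order $\rho$ of the $\varphi_j^{(i)}$, and of $\Phi_k$ on the range of its arguments, are uniformly bounded. Then (4) holds for $p=\frac1n\sum_ip^{(i)}$, with $K$ independent of the profiles.*

*Proof.* The case $r=0$ is immediate. For $r\ge1$, Faà di Bruno's formula bounds the left side of (4) by a sum over partitions $\mathcal P$ of $\{1,\dots,r\}$ of the terms

$$C\prod_{I\in\mathcal P}\ \sum_jp_{kj}\prod_{i\in I}\|u^i\|_{j,k}.$$

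Each inner product is nonnegative and nonincreasing in $j$. By Chebyshev's sum inequality, the product of their averages is at most the average of their product. ∎

Call $p$ a *moving average with lengths* $\ell_k\ge1$, where $\ell_0=1$, if $p_{kk}=1/\ell_k$ and $p_{kj}=(1-1/\ell_k)p_{k-1,j}$ for $j<k$.

**Lemma 5 (Moving averages).** *For such a profile, $E_\rho\le2(\rho+1)^\rho\sum_kh_k^{\rho+1}\ell_k^\rho$.*

*Proof.* Put $q=\rho+1$, $\nu_k=1/(q\ell_k)$ and $w_k=h_k/\nu_k$. Let $u_k=(\sum_jp_{kj}A_{kj}^q)^{1/q}$ and $u_{-1}=0$. Minkowski's inequality gives

$$u_k\le h_k+(1-1/\ell_k)^{1/q}u_{k-1}\le\nu_kw_k+(1-\nu_k)u_{k-1}.$$

By convexity, $u_k^q\le\nu_kw_k^q+(1-\nu_k)u_{k-1}^q$. Summing gives $\sum\nu_ku_{k-1}^q\le\sum\nu_kw_k^q$. Since $u_k^q\le w_k^q+u_{k-1}^q$, it follows that $\sum\nu_ku_k^q\le2\sum\nu_kw_k^q$. Hölder's inequality now yields

$$E_\rho\le\sum_k\nu_kw_ku_k^\rho\le2\sum_k\nu_kw_k^q=2q^\rho\sum_kh_k^{\rho+1}\ell_k^\rho .\qquad∎$$

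**The bound (11).** Unrolling (1) gives (2) with $h_k=\eta\ell_k$ and

$$U_k=\frac1{\ell_k}\sum_{j\le k}\Big(\prod_{i=j+1}^k\mu_i\Big)f_j(\theta_j).$$

Assumption 1 holds with $p_{kj}=\ell_k^{-1}\prod_{i=j+1}^k|\mu_i|$, which is the moving average with lengths $\ell_k$. Theorem 1 and Lemma 5 give (11).

**Identification of the two ODEs.** Let $\tilde\gamma_k^{(\sigma)}$ be the fields of Anonymous (2027), with $\tilde\gamma_k^{(0)}$ their $\Gamma_k$. Put $G_k=\sum_\sigma(z\eta)^{\sigma+1}\tilde\gamma_k^{(\sigma)}$ and $G_{-1}=0$, and read $t_{-1}$ as $t_0$. The formal solution of $\dot y=-G_{l(t)}(y)/h_{l(t)}$ with $y(t_k)=x$ satisfies

$$y(t_{k+1})-x=\sum_{n\ge1}\frac{(-1)^n}{n!}(G_k\cdot\nabla)^{n-1}G_k,\qquad y(t_{k-1})-x=\sum_{n\ge1}\frac1{n!}(G_{k-1}\cdot\nabla)^{n-1}G_{k-1}.$$

Their recursion states, coefficient by coefficient, that the first series plus $\mu_k$ times the second equals $-z\eta f_k(x)$. So every formal solution obeys (1) with learning rate $z\eta$, and unrolling gives (12). By uniqueness, $\eta^{\sigma+1}\tilde\gamma_k^{(\sigma)}=h_k\gamma_k^{(\sigma)}$.

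**Item 1.** For $\mu_k\in[0,1]$ we have

$$\ell_k\le k+1,\qquad\ell_{k-i}\ge\ell_k-i,\qquad p_{kj}\le1/\ell_k .$$

The last $n=\lfloor\ell_k/2\rfloor$ indices therefore carry mass at most $1/2$. Every other index has age at least $\eta\sum_{i=0}^n\ell_{k-i}\ge\eta\ell_k^2/4$. Hence

$$E_\rho\ge\tfrac12\,4^{-\rho}\,\eta^{\rho+1}\sum_k\ell_k^{2\rho+1},$$

and Theorem 2(a) applies.

**Item 2.** Write $\Sigma_n=\sum_{k<n}\ell_k^{2\rho+1}$. If $\Sigma_n=O(n)$, then $t_N$ is bounded for $N\le T/\eta$, and (11) gives $O(\eta^\rho)$.

Conversely, assume that rate. For large $n$, choose $\eta=T/\sum_{k<n}\ell_k$, so that $n\le T/\eta$ and $t_n=T$. Item 1 and Hölder's inequality give

$$\Sigma_n\le C\sum_{k<n}\ell_k\le Cn^{2\rho/(2\rho+1)}\,\Sigma_n^{1/(2\rho+1)}.$$

Thus $\Sigma_n=O(n)$.

**Item 3.** From $\ell_{k-i}\ge\ell_k-i$ we get $t_{k+1}\ge\eta\ell_k^2/2$, so $h\le\sqrt{2\eta t_N}$. Hence $256Kh\le23\sqrt{K\eta}$, and Theorem 3 applies. ∎

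**Corollary 2.** The upper bound follows from Lemma 4 and Theorem 1. For constant steps, $E_\rho\ge H_\rho\asymp\eta^\rho$. Combining this with the upper bound and Theorem 2(b) gives the two-sided estimate. ∎

### A.4 The Entries of Table 1

*Row 1.* Let $M=1/(1-\beta)$, so that $\ell_k=M(1-\beta^{k+1})$. Since $h_k\le\eta M\le1/2$, we have $N\ge1/(2\eta M)\ge M$. So $\ell_k\asymp M$ for at least half of the indices, and $N\asymp1/(\eta M)$. Apply Corollary 1.

*Rows 2 and 3.* Induction gives $(k+1)^a/2\le\ell_k\le(k+1)^a$ in row 2. In row 3 it gives $\ell_k=(k+4)/4$, which corresponds to $a=1$. Hence $N\asymp\eta^{-1/(1+a)}$, and the error has order $\eta^{\rho+1}N^{a(2\rho+1)+1}\asymp\eta^{\rho(1-a)/(1+a)}$.

*Row 4.* The profile $p^m$ is a moving average with bounded lengths, and $p^v$ has lengths $\ell_k=(k+1)^a$. Lemma 5 gives $E_\rho\le C\eta^{\rho(1-a)}$. The last $\lfloor\ell_k/4\rfloor$ indices satisfy $p^v_{kj}\le1/\ell_j\le2/\ell_k$. So at least half of the mass of $p^v$ has age at least $\eta\ell_k/4$, and $E_\rho\ge c\eta^{\rho(1-a)}$. Apply Corollary 2.

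*Row 5.* Here $E_\rho\asymp\eta^{\rho+1}\sum_{k<N}\sum_{i=1}^{k+1}i^{\rho-1-a}$ with $N\asymp1/\eta$. Apply Theorems 1 and 2(a).

## B Proof of Theorem 2

### B.1 Part (a)

Take $g(\theta)=\lambda\theta$ and $\theta_0=1$; we cut off $g$ below. For complex $|\lambda|\le1/(4T)$, induction gives $|\theta_k-1|\le1/2$. So $G(\lambda)=-\log\theta_N$ is holomorphic near this closed disc.

**Positivity of the coefficients.** The quantities $u_k=1-\theta_{k+1}/\theta_k$ satisfy

$$u_k=\lambda h_k\sum_jp_{kj}\prod_{l=j}^{k-1}(1-u_l)^{-1},\qquad G=\sum_{k<N}\sum_{n\ge1}\frac{u_k^n}n,$$

as power series in $\lambda$. Write $\succeq$ for coefficientwise inequality. By induction, $u_k\succeq\lambda h_k$. Hence $(1-u_l)^{-1}\succeq e^{\lambda h_l}$, and

$$u_k\succeq\lambda h_k\sum_jp_{kj}e^{\lambda(t_k-t_j)}.$$

All coefficients of $G$ are nonnegative. Keeping only $n=1$ and $n=\rho+1$, the coefficient of $\lambda^{\rho+1}$ is at least

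$$\sum_kh_k\Big[\sum_jp_{kj}\frac{(t_k-t_j)^\rho}{\rho!}+\frac{h_k^\rho}{\rho+1}\Big]\ge\frac{2^{1-\rho}}{(\rho+1)!}E_\rho .$$

Therefore $G^{(\rho+1)}\ge2^{1-\rho}E_\rho$ on $[0,1/(4T)]$.

**Comparison with the ODE.** Replace $g$ by $\lambda\psi$, where $\psi$ is a fixed smooth, compactly supported function with $\psi(\theta)=\theta$ on $[-3,3]$. By (6) and (7), on this interval $\gamma_k^{(\sigma)}(x)=c_{k\sigma}\lambda^{\sigma+1}x$. Lemma 3 applied with $\lambda=1$ gives $|c_{k\sigma}|\le C(\rho,T)$.

Choose $\lambda_1=\lambda_1(\rho,T)\in(0,1/(4T)]$ so small that, for $0\le\lambda\le\lambda_1$, the loss lies in $\mathcal L_\rho$ and both trajectories stay in $[1/2,2]$. Then $\theta(t_N)=e^{-P(\lambda)}$ for a polynomial $P$ of degree at most $\rho$.

The finite difference of order $\rho+1$ with spacing $\lambda_1/(\rho+1)$ annihilates $P$. Applied to $G$, it gives at least $(\lambda_1/(\rho+1))^{\rho+1}2^{1-\rho}E_\rho$. So $|G-P|\ge cE_\rho$ at one of its $\rho+2$ nodes. At that node,

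$$|\theta_N-\theta(t_N)|=e^{-G}\,|1-e^{G-P}|\ge\tfrac12\big(1-e^{-cE_\rho}\big)\ge c'E_\rho,$$

because $E_\rho\le T^{\rho+1}$. ∎

### B.2 Part (b)

We compare the given rule with the approximation of order $\rho+1$, which depends on one more derivative of $g$. Averaging over a family of losses isolates this dependence.

**Step 1: the highest derivative in each counter term.** Write $U_k=\Phi(\sum_jp^m_{kj}g(\theta_j),\sum_jp^v_{kj}g(\theta_j)^2)$ and $\Gamma=\Phi(g,g^2)$.

Induction in (6) and (7) shows that $\gamma_k^{(\sigma)}$ and $y_{\sigma+1}$ are polynomials in $g,\dots,g^{(\sigma)}$ and the partial derivatives of $\Phi$ at $(g,g^2)$. Their degrees and coefficients are bounded in terms of $\sigma$ and $T$. Indeed, the recursion only differentiates, multiplies, averages, and integrates over intervals of length at most $T$. So (8) is a local rule of norm $\Lambda(\rho,T,\varepsilon)$.

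For (10), put

$$\pi_m=\partial_1\Phi=(g^2+\varepsilon)^{-1/2},\qquad\pi_v=2g\,\partial_2\Phi=-g^2(g^2+\varepsilon)^{-3/2}.$$

For (9), put $p^m=p^v=p$ and $\pi_m=\pi_v=1/2$. In both cases $y_1(t)=(t_k-t)\Gamma$.

In (7), the variable $g^{(\sigma)}$ arises only from terms all of whose arguments are $y_1$. Induction on $\sigma$ therefore gives

$$\frac{\partial\gamma_k^{(\sigma)}}{\partial g^{(\sigma)}}=\Gamma^\sigma\sum_j\big(\pi_mp^m_{kj}+\pi_vp^v_{kj}\big)B_\sigma(t_k-t_j,h_k), \tag{16}$$

where

$$B_\sigma(u,h)=\frac{u^\sigma}{\sigma!}-\sum_{\tau<\sigma}B_\tau(u,h)\frac{(-h)^{\sigma-\tau}}{(\sigma-\tau+1)!}.$$

In particular, $\gamma_k^{(\rho)}$ is affine in $g^{(\rho)}$. The polynomial $B_\rho$ is homogeneous of degree $\rho$, and $B_\rho(u,0)=u^\rho/\rho!$. By Young's inequality,

$$B_\rho(u,h)\ge\frac{(u+h)^\rho}{2\,\rho!}-Ch^\rho\qquad(u,h\ge0). \tag{17}$$

**Step 2: a family of losses.** Fix a smooth, compactly supported $\chi$ with $\chi=1$ on $[-1,1]$, and let

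$$q_w(x)=\chi(x)\sum_{r=0}^\rho\frac{w_rx^r}{r!},\qquad w\in[-3s,3s]^{\rho+1}.$$

Choose $s=s(\rho)>0$ so that $|q_w^{(r)}|\le1$ for $r\le\rho$. For $0<\lambda\le1$, the gradient $g(\theta)=q_w(\lambda\theta)$ comes from a loss in $\mathcal L_\rho$. Constants below do not depend on $w$ or $\lambda$.

The variable $x=\lambda\theta$ follows the same optimizer with gradient $q_w$ and steps $\lambda h_k$. Let $\gamma_k^{(\sigma)}$ now denote the fields for gradient $q_w$ and steps $h_k$, and define

$$V_k=\sum_{\sigma=0}^\rho\lambda^{\sigma+1}\gamma_k^{(\sigma)},\qquad W_k=\lambda Q_k\big(q_w,\lambda q_w',\dots,\lambda^{\rho-1}q_w^{(\rho-1)}\big).$$

Both have $C^\rho(\mathbb R)$ norm at most $C$. For $V_k$, this follows from Lemmas 3 and 4 with $2\rho$ in place of $\rho$.

Let $X$ and $Y$ solve $\dot X=-V_{l(t)}(X)$ and $\dot Y=-W_{l(t)}(Y)$ from a common point $x_0$. By homogeneity and Theorem 1 at order $\rho+1$, the values $X(t_k)$ are within $C\lambda^{\rho+2}E_{\rho+1}\le C\lambda^{\rho+2}TE_\rho$ of the rescaled iterates. The values $Y(t_k)$ are within $\mathrm{err}$ of them, where $\mathrm{err}$ is the worst-case error of the rule. So $e=X-Y$ satisfies

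$$|e(t_k)|\le\delta:=\mathrm{err}+C\lambda^{\rho+2}E_\rho\qquad\text{for all }k\text{ and }x_0 .$$

**Step 3: close flows have close averaged fields.** Put $Z_k=W_k-V_k$. On segment $k$,

$$\dot e+\kappa e=Z_k(Y),\qquad|\kappa|\le C, \tag{18}$$

where $\kappa$ is a difference quotient of $V_k$.

By variation of constants, an average of $Z_k(Y(t))$ over the segment, with positive weights, has absolute value at most $C\delta/h_k$. During the segment $Y$ moves by at most $Ch_k$, and $Y(t_k)$ ranges over $\mathbb R$ as $x_0$ does. Hence

$$\|Z_k\|_\infty\le C\delta/h_k+Ch_k\|Z_k'\|_\infty .$$

For every $\zeta>0$, the Landau–Kolmogorov interpolation inequality gives

$$h_k\|Z_k'\|_\infty\le\zeta\|Z_k\|_\infty+C_\zeta h_k^\rho\|Z_k^{(\rho)}\|_\infty .$$

This is trivial for $\rho=1$. Taking $\zeta$ small, we obtain $h_k\|Z_k\|_\infty\le C(\delta+h_k^{\rho+1})$. By (18), $|e(t)|\le C(\delta+H_\rho)$ for all $t\le t_N$.

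Let $\phi$ be $C^1$ and supported in $[-1,1]$. The change of variables $x=Y(t;x_0)$ gives

$$\sum_kh_k\int\phi Z_k\,dx=\int_0^{t_N}\!\!\int\phi(Y)\,\partial_{x_0}Y\,(\dot e+\kappa e)\,dx_0\,dt .$$

The factor $\phi(Y)\partial_{x_0}Y$ vanishes for $|x_0|>C$. It is bounded and Lipschitz in $t$, with constants $C\|\phi\|_{C^1}$. Integration by parts in $t$ yields

$$\Big|\sum_kh_k\int\phi Z_k\,dx\Big|\le C\|\phi\|_{C^1}(\delta+H_\rho). \tag{19}$$

**Step 4: averaging over the family.** For $|x|\le1$, the map

$$w\mapsto\xi=\big(q_w(x),\dots,q_w^{(\rho)}(x)\big)$$

is linear with determinant one. If $\xi\in[-s,s]^{\rho+1}$, then $|w_r|\le s\sum_i1/i!\le3s$.

Regard $\Gamma,\pi_m,\pi_v$ as functions of $\xi_0$. Choose a smooth $\Omega$, supported in $[-s,s]^{\rho+1}$ and odd in $\xi_\rho$, such that

$$\int\Omega\,\xi_\rho\,\Gamma^\rho\pi_m\,d\xi=\int\Omega\,\xi_\rho\,\Gamma^\rho\pi_v\,d\xi=1 .$$

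For (9) the two conditions coincide. For (10) they can both be met because $\Gamma^\rho\pi_m$ and $\Gamma^\rho\pi_v$ are linearly independent on $(0,s)$.

Fix a smooth $\omega$ supported in $[-1,1]$ with integral one. Apply (19) to $\phi(x)=\omega(x)\,\Omega(q_w(x),\dots,q_w^{(\rho)}(x))$. Integrate over $w$, and for each $x$ change variables from $w$ to $\xi$.

By oddness, every term of $Z_k$ that does not depend on $\xi_\rho$ integrates to zero. This includes all of $W_k$. By (16), what remains is

$$\lambda^{\rho+1}\Big|\sum_kh_k\sum_j\big(p^m_{kj}+p^v_{kj}\big)B_\rho(t_k-t_j,h_k)\Big|\le C(\delta+H_\rho).$$

With (17), this gives

$$\lambda^{\rho+1}E_\rho\le C_*\big(\mathrm{err}+\lambda^{\rho+2}E_\rho+H_\rho\big),$$

where $C_*\ge1$ does not depend on $\lambda$. Taking $\lambda=1/(2C_*)$ proves $\mathrm{err}\ge cE_\rho-CH_\rho$. ∎

## C Proof of Theorem 3

We write each step as a map of the current point alone, as Cattaneo & Shigida (2025b) do for heavy-ball momentum. We then estimate the formal logarithm of this map by the finite-difference argument of Gelfreich & Vieiro (2024).

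Replacing $U_k$ by $U_k/K$ and $h_k$ by $Kh_k$ only rescales time, so assume $K=1$. Let $\mathbb B_r$ be the complex ball of radius $r$ around $\theta_0$, and put

$$R=\frac1{8(t_N+\rho h)}\ge8 .$$

By Cauchy's estimate, $U_k$ is $4$-Lipschitz in the maximum norm on histories in $\mathbb B_{3/4}$.

**The one-step map.** For $x\in\mathbb B_{1/2}$ and $|z|<R$, consider the system

$$w_j=x+z\sum_{l=j}^{k-1}h_lU_l(w_0,\dots,w_l),\qquad0\le j\le k .$$

Its right side preserves $\{\max_j\|w_j-x\|\le1/8\}$ and contracts by the factor $4Rt_N\le1/2$. So it has a unique solution there, holomorphic in $(x,z)$. Define

$$\Psi(x)=x-zh_kU_k(w_0,\dots,w_k).$$

The system has a unique formal solution in $z$, which by (12) is $w_j=y(t_j)$. Hence the Taylor series of $\Psi$ is the formal time-$h_k$ flow of $-F_k^z$.

**Bounds on the counter terms.** The map $\Psi$ moves points by at most $Rh_k\le1/(8\rho)$. So for $x\in\mathbb B_{1/4}$ and $1\le n\le\rho$, the finite differences

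$$\Delta_n=\sum_{i=0}^{n-1}(-1)^{n-1-i}\binom{n-1}i\big(\Psi^{i+1}(x)-\Psi^i(x)\big)$$

are holomorphic and bounded by $2^{n-1}Rh_k$.

On formal series, composition with $\Psi$ is the operator $\mathcal T=\exp(-h_kF_k^z\cdot\nabla)=I+O(z)$, and $\Delta_n=(\mathcal T-I)^n\,\mathrm{id}$. Thus $\Delta_n=O(z^n)$, and the series for $\log\mathcal T$ gives

$$\sum_{n=1}^\rho\frac{(-1)^{n-1}}n\Delta_n=-h_k\sum_{\sigma<\rho}z^{\sigma+1}\gamma_k^{(\sigma)}(x)+O(z^{\rho+1}).$$

By the Schwarz lemma, $\|\Delta_n\|\le2^{n-1}Rh_k(|z|/R)^n$. The left side is therefore at most $Rh_k/2$ for $|z|\le R/4$. Cauchy's estimate gives

$$\|\gamma_k^{(\sigma)}\|\le\frac R2\Big(\frac4R\Big)^{\sigma+1}\quad\text{on }\mathbb B_{1/4},\qquad\sigma<\rho .$$

**The global error.** For $|z|\le R/8$, the field $\sum_{\sigma<\rho}z^{\sigma+1}\gamma_k^{(\sigma)}$ is bounded by $R/2$ on $\mathbb B_{1/4}$. The corresponding ODE solution stays within $Rt_N/2\le1/16$ of $\theta_0$. The iterates of (2) with steps $zh_k$ stay within $Rt_N/8$ of $\theta_0$.

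Their difference at index $k$ is holomorphic in $z$ and bounded by $Rt_N$. By (12), it is $O(z^{\rho+1})$. The Schwarz lemma at $z=1$ gives

$$\|\theta(t_k)-\theta_k\|\le Rt_N\Big(\frac8R\Big)^{\rho+1}\le\big[64(t_N+\rho h)\big]^{\rho+1}.$$

For the stated choice of $\rho$, the quantity in square brackets is at most $1/2$, and $\rho+1\ge1/(256h)$. ∎
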